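\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,natbib,titlesec}
\titleformat{\section}{\normalfont\large\scshape\centering}{\thesection}{1em}{}
\titleformat{\subsection}[runin]{\normalfont\bfseries}{\thesubsection}{1em}{}
\numberwithin{equation}{section}
\def\E{{\rm E}\,}
\def\Var{{\rm Var}\,}
\def\N{{\rm N}}
\def\dd{{\rm d}}
\def\ii{{\rm i}}
\def\eps{\varepsilon}
\def\hatt{\widehat}

\begin{document}

\begin{center}
{\Large\bf Sharp limits for normal variance estimators\\
when jumps or fluctuations dominate}\\[0.8em]
{\small\sc Claude. Autonomous unpublished manuscript}
\end{center}

\begin{abstract}
Background noise in images and time series is often measured by a quantile
of the absolute differences between neighbouring observations.
\citet{CH26} give the limit theory for such estimators when jumps are rare.
We determine what any estimator can achieve when jumps or fluctuations
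dominate. The model is $y_i=\mu_i+\sigma\eps_i$, with independent standard
normal errors and a bounded number of neighbours per site. Among the $N$
neighbour pairs, at least $m=pN$, at unknown places, have means at most
$b\sigma$ apart. The others are arbitrary. Let $1+r$ be the smallest
endpoint ratio of a confidence interval for $\sigma^2$ valid over this
class, at a fixed level above one half. If $m\to\infty$, $p$ stays away
from one, and either $p\to0$ or $b\sqrt{\log m}\to\infty$, we prove that
$r\sim(b^*/c_p)^2$. Here $c_p$ is the scaling factor of the $p$-quantile
estimator, and $b^*$ is an effective fluctuation size, given by the
Beurling--Selberg majorant problem for an interval. For $b=0$ the formula
reads $r\sim2\pi N^2/(m^2\log m)$. The bound is attained by a deconvolved
quantile of the absolute differences.
\end{abstract}

\section{Introduction}

Consider measurements taken along a time axis, or over the pixels of an
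image, with the same noise level everywhere but with a restless signal.
Neighbouring means may jump at most places, and may fluctuate where they do
not jump. How precisely can the noise level then be determined?

To formalise the question, let
\begin{equation}
y_i=\mu_i+\sigma\eps_i\quad\text{for }i=1,\ldots,n,
\label{eq:model}
\end{equation}
with independent standard normal $\eps_i$. The sites are the vertices of a
simple graph with $N$ edges and degrees at most $\Delta$. A time series has
$N=n-1$ and $\Delta=2$, and a pixel grid has $\Delta=4$. For an edge
$e=\{i,j\}$ write $w_e=|y_i-y_j|$ and $d_e=|\mu_i-\mu_j|$. We call $e$
\emph{flat} if $d_e\le b\sigma$, where $b\ge0$ is the fluctuation
tolerated. Let $\Theta(m,b)$ be the set of $(\mu,\sigma)$ with at least $m$
flat edges, and put $p=m/N$.

When $d_e=0$, the variable $w_e/\sigma$ has distribution function
$G(t)=P(\sqrt2|Z|\le t)$, with $Z$ standard normal. Its quantiles
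$c_p=G^{-1}(p)$ are the scaling factors for estimators based on empirical
quantiles of the $w_e$. The median version appears in \citet{DK01}.
\citet{CH26} derive the limit distribution for a general quantile,
recommend the upper quartile, and note that $o(\sqrt n)$ jumps leave these
limits unchanged.

Optimality theory is available when the signal has enough structure.
\citet{HNX23} study minimax unbiased quadratic estimators when all constant
stretches have length at least two. The results closest to ours concern $N$
independent normal observations of which $s$ have nonzero means; this is
what non-overlapping differences produce. \citet{CCNT21} show that the
minimax relative error for the variance is of order
$\max[N^{-1/2},s/\{N(1+\log_+(s^2/N))\}]$ when $s/N$ is below a small
constant, and \citet{KG24} extend this to all $s<N/2$. These are rates, up
to constant factors, and they assume a majority of exactly equal means.
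\citet{CDRV21} allow nearly all means to be shifted, but in one direction
only.

The present note finds exact constants, allows fluctuations, and lets the
flat edges be an arbitrarily small minority. For $0<\alpha<1/2$, let
$r_\alpha$ be the infimum of those $r>0$ for which some statistic
$\hatt\sigma$ satisfies
\begin{equation}
P_{\mu,\sigma}\{\hatt\sigma^2\le\sigma^2\le(1+r)\hatt\sigma^2\}\ge1-\alpha
\quad\text{for all }(\mu,\sigma)\in\Theta(m,b).
\label{eq:interval}
\end{equation}
The statistic may use all the data, the graph, $m$ and $b$. Equivalently,
$\frac14\log(1+r_\alpha)$ is the minimax error bound for $\log\sigma$ at
confidence level $1-\alpha$. For $b=0$ our result is that
\begin{equation}
r_\alpha\sim\frac{2\pi N^2}{m^2\log m}
\quad\text{whenever }m\to\infty\text{ and }m/N\to0,
\label{eq:nofluct}
\end{equation}
for fixed $\alpha$ and $\Delta$, whatever the graph. If for instance
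$m\sim aN/\sqrt{\log N}$, the best interval for $\sigma^2$ has limiting
endpoint ratio $1+2\pi/a^2$. Fluctuations begin to matter when $b$ is of
order $(\log m)^{-1/2}$, and their cost is then given by a classical
extremal problem of Fourier analysis.

The general formula, with its conditions, is in Section~\ref{sec:limit}.
Section~\ref{sec:upper} constructs an estimator attaining it, from the
unordered $w_e$ alone. Section~\ref{sec:lower} shows that no use of the
full data does better. Some consequences, and the cases left open, are
gathered in Section~\ref{sec:remarks}.

\section{The limit for the best interval}
\label{sec:limit}

For $\beta\ge0$, call a continuous integrable function $f\ge0$ a
\emph{majorant} if $f\ge1$ on $[-\beta,\beta]$ and
$\int f(x)e^{-\ii ux}\,\dd x=0$ for $|u|\ge1$. Let $\Lambda(\beta)$ be the
infimum of $\int f$ over all majorants, and define
\begin{equation}
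\tau=(\tfrac12\log m)^{1/2}\quad\text{and}\quad
b^*=\frac{\Lambda(b\tau)}{2\tau}.
\end{equation}
Our main result is the following. \emph{In model \eqref{eq:model}, fix
$\alpha\in(0,1/2)$ and $\Delta$, and let the graph, $m$ and $b$ vary along
any sequence for which
\begin{equation}
m\to\infty,\qquad \limsup p<1,\qquad p/(1+b\tau)\to0.
\label{eq:conditions}
\end{equation}
Then}
\begin{equation}
r_\alpha=\{1+o(1)\}\,(b^*/c_p)^2.
\label{eq:main}
\end{equation}

We shall see that $\Lambda$ is continuous, with
\begin{equation}
\max(2\beta,2\pi)\le\Lambda(\beta)\le2\beta+2\pi.
\label{eq:selberg}
\end{equation}
The right inequality is due to Selberg, who constructed a majorant with
integral $2\beta+2\pi$; see \citet{Vaaler85}. Thus
$b\le b^*\le b+\pi/\tau$, and $b^*=\pi/\tau$ when $b=0$. Since $G$ has
density $\exp(-t^2/4)/\sqrt\pi$, we have $c_p\sim\sqrt\pi\,p$ as $p\to0$,
and \eqref{eq:nofluct} follows from \eqref{eq:main}. For fixed $b>0$ and
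fixed $p\in(0,1)$ the limit of $r_\alpha$ is $(b/c_p)^2$.

By passing to subsequences it suffices to prove \eqref{eq:main} in two
cases. Write $\rho$ for the following asymptotic equivalents of
$(b^*/c_p)^2$:
\begin{align}
\text{Case A:}&\quad b\tau\to\beta<\infty\text{ and }p\to0,
 &\rho&=\Lambda(\beta)^2/(4\pi\tau^2p^2);\label{eq:caseA}\\
\text{Case B:}&\quad b\tau\to\infty,
 &\rho&=(b/c_p)^2.\label{eq:caseB}
\end{align}
For each $\eta\in(0,1)$ we show that
$(1-\eta)^2\rho\le r_\alpha\le(1+\eta)^2\rho$ eventually. Below, $c$ and
$C$ are positive constants depending only on quantities held fixed along
the sequence. As $\limsup p<1$, the ratio $c_p/p$ is bounded above and
below.

\subsection{A function and a measure.}
The two bounds rest on dual objects. For all $\beta\ge0$ and $\zeta>0$ we
claim the following.
\begin{itemize}
\item[(F)] There is a majorant $f(x)=\int_{-1}^1a(u)\cos(ux)\,\dd u$ with
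$\int f\le\Lambda(\beta)+\zeta$ and $f(x)\ge c/(1+x^2)$, where $a$ is even,
continuous and piecewise $C^2$, and $a(\pm1)=0$.
\item[(M)] There are an integer $J\ge1$ and a positive measure $\nu$ on the
line, with period $2\pi J$ and
$\nu[-\beta,\beta]\ge\Lambda(\beta)-\zeta$, whose Fourier coefficients
$\nu_j=(2\pi J)^{-1}\int_{[0,2\pi J)}e^{-\ii jx/J}\nu(\dd x)$ satisfy
$\nu_0=1$ and $\nu_j=0$ for $0<|j|<J$.
\end{itemize}
To prove these, take $J>\beta/\pi$. Let $\mathcal T$ be the space of real
trigonometric polynomials $\psi(x)=\sum_{|j|<J}\psi_je^{\ii jx/J}$, and let
$I(\psi)$ be the integral over a period. Let $\Lambda_J$ be the infimum of
$I(\psi)$ over those $\psi\ge0$ that are at least one on $[-\beta,\beta]$.
In terms of the Fej\'er kernel
\[
K(x)=\frac{\sin^2(x/2)}{(x/2)^2}=\int_{-1}^1(1-|u|)\cos(ux)\,\dd u
\]
we have
\begin{equation}
\Lambda_J\le\Lambda(\beta)\le\Lambda_J/K(\beta/J).
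\label{eq:sandwich}
\end{equation}
Indeed, if $f$ is a majorant, the Fourier coefficients of
$\sum_kf(x+2\pi Jk)$ vanish for $|j|\ge J$. This sum therefore equals some
$\psi\in\mathcal T$ almost everywhere, with $I(\psi)=\int f$, and
$\psi\ge f$ everywhere by continuity. Conversely, for $\psi$ as in the
definition of $\Lambda_J$, the function $\psi(x)K(x/J)/K(\beta/J)$ is a
majorant, since $K$ decreases on $[0,\pi]$. Its Fourier transform is
piecewise linear and its integral is $I(\psi)/K(\beta/J)$.

For (F), use this last majorant with $J$ large and $\psi$ nearly optimal;
by symmetrising we may take $\psi$ even. Then add a small positive multiple
of $K(x)+K(x-\pi)+K(x+\pi)$. This sum is at least $4/(|x|+\pi)^2$, and it
corresponds to $a(u)=(1-|u|)(1+2\cos\pi u)$.

For (M), let $X$ be the disjoint union of the circle of length $2\pi J$ and
an extra copy of $[-\beta,\beta]$, and regard $\mathcal T$ as a subspace of
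$C(X)$. The functional
$U(g)=\inf\{I(\psi)\colon\psi\in\mathcal T,\ \psi\ge g\}$ is finite and
sublinear on $C(X)$. It equals $\Lambda_J$ at the indicator of the extra
copy. The Hahn--Banach theorem gives a linear functional, dominated by $U$,
with the same value there. It is positive, since $U(g)\le0$ for $g\le0$,
and is hence a measure on $X$. Domination at $\psi$ and $-\psi$ shows that
it agrees with $I$ on $\mathcal T$. Moving the mass of the extra copy onto
the circle, and extending periodically, gives a $\nu$ with the stated
coefficients and $\nu[-\beta,\beta]\ge\Lambda_J$. By \eqref{eq:sandwich}, a
large $J$ yields (M).

Finally, $\Lambda$ is nondecreasing and at least $2\beta$. Dilating a
majorant shows that $\Lambda(k\beta)\le k\Lambda(\beta)$ for real $k\ge1$.
With $J=1$, \eqref{eq:sandwich} gives
$2\pi\le\Lambda(\beta)\le2\pi/K(\beta)$ for $\beta<\pi$. Continuity and the
left half of \eqref{eq:selberg} follow.

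\subsection{Values of the constant.}
The extremal problem is treated by \citet{DL92} for short intervals and by
\citet{Littmann13} for all $\beta$. Its solution is not needed for proving
\eqref{eq:main}, but two known cases make the formula concrete:
\[
\Lambda(\beta)=\frac{4\pi}{1+(\sin\beta)/\beta}\quad(0<\beta\le\pi),
\qquad \Lambda(k\pi)=2\pi(k+1)\quad(k=0,1,2,\ldots).
\]
So in Case A small fluctuations have only a second order effect, whereas
those of size $b=\pi/\tau$ multiply \eqref{eq:nofluct} by four.

\section{A deconvolved quantile estimator}
\label{sec:upper}

The scaled $p$-quantile estimator is the first $s$ at which the number of
edges with $w_e\le c_ps$ reaches $m$. We replace the indicator in this
count by a function whose expectation, at $s=\sigma$, majorises the
indicator of flatness. With $f$ as in (F), a bandwidth $T>0$ and a small
$\kappa>0$, put
\begin{equation}
\begin{gathered}
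f_T(x)=\int_{-1}^1a(u)e^{T^2u^2}\cos(ux)\,\dd u,\qquad
S(s)=\sum_ef_T(Tw_e/s),\\
\hatt\sigma=\inf\{s>0\colon S(s)\ge(1-\kappa)m\}.
\end{gathered}
\label{eq:estimator}
\end{equation}
For $f=K$, such deconvolved counts were introduced by \citet{Jin08} to
estimate the proportion of zero means, and were used by \citet{CV19} to
test sparsity. Here the count is inverted in the scale parameter.

Fix $f$, a majorant for some $\beta_0$, along with
$\kappa,\gamma\in(0,1/4)$ and $C_0$. Suppose that $T$ and $r$ satisfy
\begin{gather}
Tb\le\beta_0,\qquad \exp(T^2)\le m^{1/2-2\gamma},\label{eq:T}\\
\sup_x\E f(x+T\sqrt{2r}\,Z)\le(1-2\kappa)p,\qquad
1/(T\sqrt r)\le C_0p.\label{eq:r}
\end{gather}
We shall show that, as $m\to\infty$,
\begin{equation}
P_{\mu,\sigma}\{\hatt\sigma^2\le\sigma^2\le(1+r)\hatt\sigma^2\}\to1
\quad\text{uniformly over }\Theta(m,b),
\label{eq:coverage}
\end{equation}
and afterwards that these conditions can be met with $r=(1+\eta)^2\rho$.

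Two properties of $f_T$ are needed. First, for $s\le\sigma$ and
$\delta=\sigma^2/s^2-1$, the normal characteristic function gives
\begin{equation}
\E f_T(Tw_e/s)=\int_{-1}^1a(u)e^{-\delta T^2u^2}\cos(uTd_e/s)\,\dd u
=\E f(Td_e/s+T\sqrt{2\delta}\,Z).
\label{eq:mean}
\end{equation}
Second, $a(u)e^{T^2u^2}$ and $ua(u)e^{T^2u^2}$, extended by zero, are
continuous and have derivatives of bounded variation. Two integrations by
parts yield
\begin{equation}
|f_T(x)|+|f_T'(x)|\le B/(1+x^2),\quad\text{with }B=C(1+T)^4e^{T^2}.
\label{eq:decay}
\end{equation}

\subsection{The estimator is not too large.}
Put $x_e=Td_e/\sigma$. By \eqref{eq:mean}, $S(\sigma)$ has mean
$M=\sum_ef(x_e)$, and $M\ge m$ because flat edges have $x_e\le\beta_0$.
From $1+x^2\le2\{1+(x+v)^2\}(1+v^2)$, along with \eqref{eq:decay} and (F),
\[
\E f_T(x_e+\sqrt2\,TZ)^2\le\frac{2B^2(1+2T^2)}{1+x_e^2}
\le CB^2(1+T^2)f(x_e).
\]
Terms belonging to disjoint edges are independent, and each edge meets
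fewer than $2\Delta$ edges. Hence $\Var S(\sigma)\le CB^2(1+T^2)M$.
Chebyshev's inequality and \eqref{eq:T} give
\begin{equation}
P(\hatt\sigma>\sigma)\le P\{S(\sigma)<(1-\kappa)M\}
\le C(1+T)^{10}m^{-4\gamma}\to0.
\label{eq:notlarge}
\end{equation}

\subsection{The estimator is not too small.}
\label{sub:small}
This half uses no assumption on $\mu$. Let $H(t)$ be the number of edges
with $w_e\le t$, and let $F(t)=\E H(t)$. We first show that the event
\[
A_m=\bigl\{|H(t)-F(t)|\le\{m+F(t)\}^{1/2+\gamma}\text{ for all }t\ge0\bigr\}
\]
has probability tending to one, uniformly in the graph, $\mu$ and $\sigma$.
The function $F$ increases continuously from $0$ to $N$. Choose $t_k$ with
$F(t_k)=k$ for $k=0,\ldots,N$, where $t_N=\infty$. Split the edges into at
most $2\Delta$ matchings, within each of which the $w_e$ are independent.
Bernstein's inequality, applied to each matching, gives
\[
P\{|H(t_k)-k|>\tfrac12(m+k)^{1/2+\gamma}\}
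\le4\Delta\exp\{-c(m+k)^{2\gamma}\}.
\]
The sum of these bounds over $k\ge0$ tends to zero. When none of the
exceptional events occurs, monotonicity bounds $|H-F|$ on $[t_k,t_{k+1}]$
by $1+\frac12(m+k+1)^{1/2+\gamma}$. For large $m$ this implies $A_m$.

Now consider any $s<\sigma/\sqrt{1+r}$. In \eqref{eq:mean} we have
$\delta>r$. Splitting off an independent normal component and using
\eqref{eq:r} shows that $\E S(s)\le(1-2\kappa)m$. The density of each
$y_i-y_j$ is at most $1/(2\sigma\sqrt\pi)$, so
\[
F(sx/T)\le Nsx/(T\sigma\sqrt\pi)\le C_0mx .
\]
Since $S(s)=-\int_0^\infty f_T'(x)H(sx/T)\,\dd x$, we find on $A_m$ that
\[
|S(s)-\E S(s)|\le Bm^{1/2+\gamma}\int_0^\infty
\frac{(1+C_0x)^{1/2+\gamma}}{1+x^2}\,\dd x\le C(1+T)^4m^{1-\gamma}.
\]
For large $m$ this is below $\kappa m$, for all such $s$ simultaneously.
Thus $\sigma^2\le(1+r)\hatt\sigma^2$ on $A_m$, and \eqref{eq:coverage} is
proved.

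\subsection{Choice of majorant and bandwidth.}
\label{sub:choice}
Let $r=(1+\eta)^2\rho$. In Case A take a small $\zeta>0$, put
$\beta_0=\beta+\zeta$ and $T=(1-\zeta)\tau$, and choose $f$ with
$\int f\le\Lambda(\beta_0)+\zeta$. Then \eqref{eq:T} holds eventually, with
$\gamma=\zeta/4$. Bounding the normal density by its maximum,
\[
\sup_x\E f(x+T\sqrt{2r}\,Z)\le\frac{\int f}{T\sqrt{4\pi r}}
\le\frac{\Lambda(\beta+\zeta)+\zeta}{(1-\zeta)(1+\eta)\Lambda(\beta)}\,p.
\]
By continuity of $\Lambda$, both parts of \eqref{eq:r} hold when $\zeta$
and $\kappa$ are small and $C_0$ is large.

In Case B take a large fixed $\beta_0$, put $T=\beta_0/b$, and use
\eqref{eq:selberg} to choose $f$ with $\int f\le2\beta_0+7$. As
$T=o(\tau)$, \eqref{eq:T} holds eventually with $\gamma=1/8$. The function
$f$ is the indicator of $[-\beta_0,\beta_0]$ plus a nonnegative function
with integral at most 7. Therefore
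\[
\sup_x\E f(x+T\sqrt{2r}\,Z)\le G(b/\sqrt r)+\frac7{T\sqrt{4\pi r}}
\le G\Bigl(\frac{c_p}{1+\eta}\Bigr)+\frac{2c_p}{\beta_0}.
\]
The density of $G$ is bounded below on bounded intervals, and
$c_p\asymp p$. The first term is hence at most $(1-c)p$, with $c$ not
depending on $\beta_0$. Also $1/(T\sqrt r)\le c_p/\beta_0$, so
\eqref{eq:r} holds for $\beta_0$ large and $\kappa$ small. In both cases
$r_\alpha\le(1+\eta)^2\rho$ eventually.

\section{A lower bound for all estimators}
\label{sec:lower}

Put $\delta=(1-\eta)^2\rho$. We construct random mean vectors $\mu^0$ and
$\mu^1$, to go with the variances $\sigma_0^2=1+\delta$ and $\sigma_1^2=1$,
such that
\begin{itemize}
\item[(i)] each $(\mu^k,\sigma_k)$ lies in $\Theta(m,b)$ with probability
tending to one;
\item[(ii)] the total variation distance between the two marginal laws of
the data tends to zero.
\end{itemize}
An interval with endpoint ratio below $1+\delta$ cannot contain both
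variances. If \eqref{eq:interval} held with $r<\delta$ along a subsequence,
(i) and (ii) would give $2(1-\alpha)\le1$, which is false. Hence
$r_\alpha\ge\delta$ eventually, as required.

Let $z_1,\ldots,z_n$ be independent $\N(0,\delta)$. They will count as
noise under the first hypothesis and as signal under the second. In Case B
nothing more is needed. With $\mu^0=0$ and $\mu^1=z$ the laws of the data
coincide. An edge is flat for $(\mu^1,1)$ with probability
$G(c_p/(1-\eta))\ge(1+c)p$. The number of flat edges has variance at most
$2\Delta$ times its mean, and (i) follows from Chebyshev's inequality.

In Case A the vector $z$ has too few flat edges, and more must be created
without this showing in the data. Hiding a change at high Fourier
frequencies is a familiar device; see \citet{BM05} and \citet{CJ10}. To
reach the exact constant we make the change only at pairs of neighbours
whose $z$ values are already close. There are $O(m)$ such pairs, which is
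why $\log m$ appears rather than $\log N$. Almost all of them are isolated,
which is why the shape of the graph does not matter.

\subsection{Changing one pair.}
Fix a small $\zeta\in(0,1)$ and take $\nu$ from (M). Put
$\theta=\zeta\tau$ and $\omega=(1+2\zeta)\tau$, and rescale by
$\nu_\omega(A)=\nu(\omega A)/\omega$. Eventually $b\omega\ge\beta$, so that
\begin{equation}
\nu_\omega[-b,b]\ge\{\Lambda(\beta)-\zeta\}/\omega.
\label{eq:mass}
\end{equation}
Let $q(u)=(1-\cos\theta u)/(\pi\theta u^2)$, the density with
characteristic function $(1-|t|/\theta)_+$, and let $q_2=q*q$. For real $x$
define a measure $Q_x$ on pairs $(u,v)$ by
\[
\int g\,\dd Q_x=\iint g(v+d-x,v)\,q(v+d-x)\,q(v)\,\dd v\,\nu_\omega(\dd d).
\]
Under $Q_x$, the quantity $d=x+u-v$ has distribution
$q_2(d-x)\,\nu_\omega(\dd d)$. We claim that $Q_x$ is a probability
measure, and that after adding standard normal noise it is close to
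$q\otimes q$ in chi-squared divergence:
\begin{equation}
\sup_x\chi^2\bigl(Q_x*\N_2(0,I)\,\big\|\,(q\otimes q)*\N_2(0,I)\bigr)
\le C\tau^4m^{-(1+\zeta)^2}=o(1/m).
\label{eq:chi}
\end{equation}

Write $\omega_j=j\omega/J$. Let $\Psi$ be continuous and $O(d^{-2})$, with
Fourier transform absolutely summable over the $\omega_j$. Its
periodisation then has a uniformly convergent Fourier series, whence
\begin{equation}
\int\Psi\,\dd\nu_\omega=\int\Psi(d)\,\dd d
+\sum_{|j|\ge J}\nu_j\int\Psi(d)e^{\ii\omega_jd}\,\dd d .
\label{eq:poisson}
\end{equation}
For $\Psi(d)=q_2(d-x)$ the sum vanishes, since $\theta<\omega$. Thus $Q_x$
has mass one.

Next let $\phi$ be the standard normal density and
$h_t(y)=\int\phi(y-u)q(u)e^{\ii tu}\,\dd u$. Take
$g(u,v)=\phi(y_1-u)\phi(y_2-v)$ in the definition of $Q_x$. The inner
integral is a Schwartz function of $d$, and \eqref{eq:poisson} shows that
$Q_x*\N_2(0,I)$ has density
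\[
h_0(y_1)h_0(y_2)+\sum_{|j|\ge J}\nu_je^{\ii\omega_jx}
h_{\omega_j}(y_1)h_{-\omega_j}(y_2).
\]
Here $|\nu_j|\le1$ and $|h_{-t}|=|h_t|$. By Minkowski's inequality the
divergence in \eqref{eq:chi} is at most $D^2$, where
\[
D=\sum_{|j|\ge J}\int\frac{|h_{\omega_j}(y)|^2}{h_0(y)}\,\dd y .
\]
For $\theta\ge2$, restricting the integral defining $h_0$ to $|u-y|\le1$
gives $h_0(y)\ge c/\{\theta(1+y^2)\}$. The Fourier transform of $h_t$ is
the Lipschitz function $e^{-\xi^2/2}(1-|\xi-t|/\theta)_+$. Plancherel's
identity, for this function and its derivative, yields
\[
\int(1+y^2)|h_t(y)|^2\,\dd y
\le C\int_{|t|-\theta}^{|t|+\theta}\xi^2e^{-\xi^2}\,\dd\xi
\quad\text{when }|t|\ge\theta+1.
\]
Each $\xi$ lies in a bounded number of the intervals $|\omega_j|\pm\theta$,
and for $|j|\ge J$ these all lie above $\omega-\theta=(1+\zeta)\tau$. Hence
\[
D\le C\theta\int_{(1+\zeta)\tau}^\infty\xi^2e^{-\xi^2}\,\dd\xi
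\le C\tau^2\exp\{-(1+\zeta)^2\tau^2\}.
\]
Since $\exp(2\tau^2)=m$, this proves \eqref{eq:chi}.

\subsection{The two signals.}
Choose any $m$ edges and let $V_0$ be the set of their endpoints. The set
$E_1$ of edges avoiding $V_0$ has at least $N-2\Delta m=N\{1-o(1)\}$
members. With $L$ a large constant, call an edge $\{i,j\}$ \emph{close} if
$|z_i-z_j|\le L/\tau$. Call an edge of $E_1$ \emph{selected} if it is close
and no other edge meeting it is close. Selected edges are disjoint.

Let $u^0$ vanish on $V_0$ and have independent coordinates with density $q$
elsewhere, independently of $z$. Define $u^1$ in the same way, except on
the selected edges $\{i,j\}$, $i<j$. Given $z$, these pairs $(u_i^1,u_j^1)$
are drawn from $Q_{z_i-z_j}$, independently of each other and of the
remaining coordinates. Set
\[
\mu^0=u^0\quad\text{and}\quad\mu^1=z+u^1 .
\]
Under hypothesis $k$ the data can then be written $y=z+u^k+\eps$, with
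$\eps$ an independent standard normal vector. By \eqref{eq:caseA},
\begin{equation}
\tau\sqrt{4\pi\delta}=(1-\eta)\Lambda(\beta)/p\to\infty.
\label{eq:scale}
\end{equation}

An edge is close with probability at most $2L/(\tau\sqrt{4\pi\delta})=O(p)$,
so the expected number of selected edges is $O(m)$. Given $z$, the two laws
of $y$ are product measures, differing only in the factors for selected
pairs. Kullback--Leibler divergence is additive and is bounded by
chi-squared divergence. By \eqref{eq:chi}, the Kullback--Leibler divergence
between the joint laws of $(z,y)$ is $O(m)\,o(1/m)\to0$. Pinsker's
inequality gives (ii).

It remains to check (i). For $\mu^0$ the $m$ chosen edges are flat. For
$\mu^1$, let $R$ be the number of selected edges with
$|\mu_i^1-\mu_j^1|\le b$, and consider one edge $\{i,j\}$ of $E_1$. Given
$(z_i,z_j)$, the chance that another edge meeting it is close is $O(p)$,
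uniformly. By \eqref{eq:scale}, the density of $z_i-z_j$ is
$\{1+o(1)\}/\sqrt{4\pi\delta}$ on $[-L/\tau,L/\tau]$. So the edge
contributes to $R$ with probability at least
\[
\frac{1-o(1)}{\sqrt{4\pi\delta}}\int_{[-b,b]}
\Bigl\{\int_{-L/\tau}^{L/\tau}q_2(d-x)\,\dd x\Bigr\}\nu_\omega(\dd d).
\]
A variable with density $q_2$ is $1/\tau$ times a variable whose law
depends only on $\zeta$, and $b\tau$ is bounded. We can therefore fix $L$
so that the inner integral is at least $1-\zeta$ for all $|d|\le b$. Using
\eqref{eq:mass} and \eqref{eq:scale},
\[
\E R\ge\{1-o(1)\}\,
\frac{(1-\zeta)\{\Lambda(\beta)-\zeta\}}{(1+2\zeta)(1-\eta)\Lambda(\beta)}\,m
\ge(1+c)m
\]
eventually, provided $\zeta$ was chosen small enough.

The contribution of an edge to $R$ can be generated from the $z$ values at
its endpoints and their neighbours, together with an independent random
variable attached to that edge. It is thus independent of all but a bounded
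number of the other contributions, and $\Var R\le C\,\E R$. Chebyshev's
inequality gives $P(R\ge m)\to1$. This establishes (i) and completes the
proof of \eqref{eq:main}.

\section{Unknown numbers of flat edges, and other consequences}
\label{sec:remarks}

For $b=0$, the accuracy \eqref{eq:nofluct} can be reached by an estimator
that does not know $m$. Make the Case A choices of
Section~\ref{sub:choice} with $\beta=0$, write $\hatt\sigma_m$ for the
resulting estimator, and let $r(m)=(1+\eta)^2\,2\pi N^2/(m^2\log m)$.
Conditions \eqref{eq:T} and \eqref{eq:r} hold for all $2\le m\le N$,
whether or not $p$ is small. For any $m_0\to\infty$ define
\[
\bar\sigma^2=\min_{m_0\le k\le N}\{1+r(k)\}\,\hatt\sigma_k^2 .
\]
The event $A_{m_0}$ implies $A_k$ for all $k\ge m_0$, so
Section~\ref{sub:small} gives $\bar\sigma\ge\sigma$ on that event. Together
with \eqref{eq:notlarge}, this shows that
$\sigma^2\le\bar\sigma^2\le\{1+r(m)\}\sigma^2$ with probability tending to
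one, uniformly over $m\ge m_0$ and $\Theta(m,0)$.

Ordinary quantiles do not attain the bound. Take a time series with $b=0$
and $p\to0$, and let $\hatt\sigma$ be a nonrandom multiple of the order
statistic $w_{(k)}$, with $k\to\infty$. Consider a signal with exactly $m$
flat edges and all other steps enormous. If $k>m$ the estimator can be made
arbitrarily large. If $k\le m$, Chebyshev's inequality for $H$ gives
$w_{(k)}\ge\{1-o_P(1)\}\sqrt\pi\,\sigma k/m$, while a constant signal gives
$w_{(k)}=\{1+o_P(1)\}\sqrt\pi\,\sigma k/N$. Hence \eqref{eq:interval}
forces $r\ge\{1-o(1)\}N^2/m^2$, which exceeds \eqref{eq:nofluct} by the
factor $(\log m)/(2\pi)$. This factor grows slowly, and we make no claim of
a gain at moderate sample sizes.

Formula \eqref{eq:nofluct} also holds in the model of \citet{CCNT21}, with
$N$ independent normal observations having a common unknown variance, when
at least $m$ means are zero, $m\to\infty$ and $m/N\to0$. To see this, take
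a graph of $N$ disjoint edges and observe only the $(y_i-y_j)/\sqrt2$. The
estimator \eqref{eq:estimator} can still be computed, and the lower bound
persists when data are discarded.

Conditions \eqref{eq:conditions} leave out two regimes: $p\to1$, and $p$
bounded away from zero with $b=O(1/\tau)$. For $b=0$ the upper bound $r(m)$
remains valid there, but we do not claim it is sharp. Close pairs are then
no longer isolated, so the argument of Section~\ref{sec:lower} does not
apply. Both halves of the proof also use normality of the errors, through
their exact characteristic function.

\end{document}
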